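# Strongly Unambiguous Linear Grammars Have No Succinct Canonical Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina identify a class of strongly unambiguous linear grammars by means of a function, `next`, that fixes the shape of the rules of each non-terminal. Each of their classes has its own function. We ask whether one function could serve for all strongly unambiguous languages with only a polynomial loss in size. We prove that none can, for two independent reasons. First, if the shapes are chosen from the language of the non-terminal, some grammars of size $n$ grow to size $2^{n^{\varepsilon}}$. This holds even when the choice is non-computable and uses $n^{\varepsilon}$ bits of inherited memory, while size $2^{O(n\log n)}$ is attainable with no memory. Second, if the shapes are chosen from polynomially many positive examples, the loss is exponential whatever the memory. It follows that their sufficient condition for polynomial identification is not necessary.

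**Keywords:** Linear grammars, canonical forms, two-head automata, polynomial identification in the limit.

## 1 Introduction

Polynomial identification of linear languages has advanced one class at a time: regular grammars [OG92], even linear grammars [Tak88, SG94], deterministic linear grammars [dlHO02a] and left-right deterministic ones [CO04]. De la Higuera and Oncina [dlHO02b] gave a common framework for such results and used it to add the alternated linear grammars. Their grammars are *strongly unambiguous*: the two ends of a string determine which rule applies to it. They identify a class when it is *good*. The main requirement is a function `next` that says, for each new non-terminal, which letters its rules read at which end.

Since each class has its own `next`, it is natural to ask for a universal one. Is there a single way of choosing rule shapes that represents every strongly unambiguous language within a polynomial of its optimal size?

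The functions used in [dlHO02b] share two features, and we show that either one rules this out.

- They are *local*: they look at the strings that the non-terminal must generate, and at most one further bit. A universal local choice exists (Proposition 1). But every such choice turns some grammars of size $n$ into grammars of size $2^{n^\varepsilon}$, even if it knows the language of the non-terminal exactly and inherits $n^\varepsilon$ bits from the parent (Theorem 1). This is our main result.
- They use *positive data* only. Even when `next` sees the whole positive sample and the whole grammar built so far, no good class is polynomially as succinct as both the deterministic regular grammars and their mirror images (Theorem 2).

Neither theorem uses a complexity assumption.

The closest earlier work concerns deterministic automata that read their input from both ends. Dieck and Verwer [DV24] and Nagy [Nag25] give Myhill–Nerode theorems for them, in which the congruence depends on a choice of head movements. Dieck and Verwer also prove that minimisation is NP-hard, and that these automata can be exponentially smaller than *dfa*. In knowledge compilation, Van den Broeck and Darwiche [VD14] show that the canonical form of sentential decision diagrams can be exponentially large. Each of these size gaps concerns one given normal form. We know of no earlier bound covering all canonical choices of head movements at once.

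## 2 Definitions

### 2.1 Languages and Grammars

The empty string is $\lambda$ and the mirror image of $x$ is $\tilde x$. We write $x[t]$ for the $t$-th letter of $x$, and $x[i..j]$ for a factor. The *residuals* of $L$ are the languages $u^{-1}Lv^{-1}=\{w:uwv\in L\}$. A condition in square brackets has value 1 if it holds and 0 otherwise. For $|x|\le|y|$, let $\mathrm{last}(x,y)$ be the largest $t\le|x|$ with $x[t]\ne y[t]$, or 0 if there is none.

A linear grammar has rules $A\to uBv$ and $A\to w$, where $u,v,w\in\Sigma^*$. Its size $\|G\|$ is the sum of $|\alpha|+1$ over its rules $A\to\alpha$. Associate the set $u\Sigma^*v$ with the rule $A\to uBv$, and $\{w\}$ with $A\to w$. The grammar is *strongly unambiguous* [dlHO02b] if distinct rules of a non-terminal have disjoint sets. The pairs $(u,v)$ of the rules $A\to uBv$ are the *shapes* of $A$.

From now on, *grammar* means a strongly unambiguous linear grammar with no useless non-terminal and no rule $A\to B$. (Such a rule would be the only rule of $A$, and can be removed.) A string of $u\Sigma^*v$ can be derived from $A$ only through the rule of shape $(u,v)$, when that rule exists. Hence

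$$A\to uBv\quad\text{implies}\quad L(B)=u^{-1}L(A)v^{-1}.\tag{1}$$

A *two-head automaton* is a deterministic finite automaton in which each state consumes either the first or the last remaining letter. It accepts according to the state reached when nothing remains. It yields a grammar with rules $A\to aB$ for left states, $A\to Ba$ for right states, and $A\to\lambda$ for accepting states.

### 2.2 Canonical Forms

One can always pick a smallest grammar for each language. The canonical forms used in state merging have a stronger property: the part of a canonical grammar below a non-terminal is again canonical. The following notion measures how far a class is from this property.

**Definition 1 (Forms).** The *form* of a non-terminal is the tree of all derivations from it, with edges labelled by shapes and terminal strings, and with the names of non-terminals erased. The *forms of a language $L$ in a class $\mathcal G$* are the forms of all non-terminals that generate $L$ in grammars of $\mathcal G$.

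*Example 1.* The grammars $\{S\to aSa+bSb+\lambda\}$ and $\{S\to aA+bB+\lambda,\ A\to Sa,\ B\to Sb\}$ give two forms of the even palindromes. Among the deterministic regular grammars, minimal or not, each language has at most one form.

Suppose that the non-terminals in a class carry labels from a set $\Lambda$. Suppose also that $L(A)$ and the label of $A$ determine the shapes of $A$ and the labels of its successors. We call this a *local choice with memory $\Lambda$*. The successors' languages are then given by (1), and the terminal rules are the strings of $L(A)$ that match no shape. So each language has at most $|\Lambda|$ forms.

## 3 Results

### 3.1 A Canonical Form Exists

We use Gold's device [Gol67] of taking the first candidate in an enumeration.

**Proposition 1.** *Over a fixed alphabet there is a class in which each language has at most one form, and in which every grammar of size $n$ has an equivalent of size $2^{O(n\log n)}$.*

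*Proof.* Enumerate the pairs $(G,A)$, with $A$ a non-terminal of $G$, by increasing $\|G\|$. For each language $L$ that occurs, take the first pair with $L(A)=L$. Create a non-terminal $\langle L\rangle$ with the rules of $A$, replacing each $B$ by $\langle L(B)\rangle$. These rules are strongly unambiguous, and $\langle L\rangle$ generates $L$ by induction on the length of strings.

The grammar chosen for $L$ consists of the non-terminals accessible from $\langle L\rangle$. If $L$ has a grammar of size $n$, they all come from grammars of size at most $n$, of which there are $2^{O(n\log n)}$. Across the whole class, each language has one non-terminal and thus one form. ∎

At the other extreme, the class of all grammars of size at most $n$ loses nothing in size and has $2^{O(n\log n)}$ forms. We shall see that one of the two quantities must be exponential.

### 3.2 A Family of Languages with Small Grammars

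Let $\Gamma=\{0,1\}^2$ and $\Sigma=\Gamma\cup\{\square\}$, where $\square$ is the *blank*. A letter $e\in\Gamma$ has a *code bit* $\kappa(e)$ and a *data bit* $\delta(e)$. Both maps extend to strings. The *sides* are 1 (left) and 2 (right), and $\bar s=3-s$.

Let $m$ be large, $K=m^6$ and $p=\lceil16\log_2m\rceil$.

**Definition 2 (Tables).** A *table* $\omega$ contains, for each side $s$ and each $1\le k\le K$:

- a *track* $T_{s,k}\in\Gamma^m$;
- *codes* $C_{s,k,b}\in\{0,1\}^m$, for $0\le b\le m$;
- *pads* $R_{s,k,b,f,t}\in\{0,1\}$, for $0\le b,f\le m$ and $1\le t\le m$.

It is *separated* if no two codes with the same $s$ and different $(k,b)$ agree on $p$ consecutive positions.

By the union bound, a uniformly random table is separated with probability $1-O(K^2m^32^{-p})=1-o(1)$.

Encode the *queries* $(s,k,t)$ by distinct strings over $\Gamma$ of a common length $O(\log m)$. A string is *well formed* if it equals $x_1z\tilde x_2$, where $x_1,x_2\in\Gamma^m$ and $z$ encodes a query $(s,k,t)$. Its *value* is

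$$R_{s,k,b,f,t}\oplus[t>f]\,\delta(x_s[t]),\quad\text{where } b=\mathrm{last}(x_{\bar s},T_{s,k}),\ \ f=\mathrm{last}(\kappa(x_s),C_{s,k,b}).\tag{2}$$

A position $t\ge p$ of $x_s$ *calls* $b$ if $\kappa(x_s)$ agrees with some code $C_{s,k,b}$ on the window $t-p+1,\dots,t$. A *deadlock* is a pair $(t_1,t_2)$ such that, for both sides $s$, position $t_s$ of $x_s$ calls some $b>t_{\bar s}$.

**Definition 3.** $L_\omega$ contains all strings over $\Sigma$ except those which, once their blanks are erased, are well formed, have no deadlock and have value 1.

The idea is as follows. While one end of a string follows a track and the other follows the corresponding code, the data bits of the second end may still be queried. A small grammar notices this and reads ahead along the track, which is cheap. The pads ensure that the residual does not reveal which track is being followed.

**Lemma 1.** *There is a constant $c$ such that, for every separated $\omega$, the language $L_\omega$ has a two-head automaton whose grammar has size at most $m^c$.*

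*Proof.* The automaton skips blanks, and accepts as soon as it finds that the input is not well formed or has a deadlock. Call position $t$ of $x_s$ *live* if $t>f$ in (2) for some $k$. The data bit at a position that is not live affects no value.

*Memory.* For each side $s$ the automaton stores:

- the number $h_s$ of letters of $x_s$ read, and a cursor $t_s\le h_s$;
- the *buffer* $x_s[t_s-p+1..h_s]$;
- the numbers $\mathrm{last}(x_s[1..h_s],T_{\bar s,k})$ for all $k$;
- the numbers $\mathrm{last}(\kappa(x_s[1..h_s]),C_{s,k,b})$ for all $k,b$.

Both lists can be updated letter by letter, and each takes polynomially many values. Indeed, let $\ell$ be the least entry of a list. The track or code attaining $\ell$, together with the symbol read at position $\ell$ if $\ell>0$, determines the symbols read from position $\ell$ on. These determine the whole list.

The automaton begins by reading $p$ letters at each end and setting $t_s=h_s=p$. It maintains two invariants:

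(a) every deadlock $(t_1',t_2')$ has $t_1'\ge t_1$ and $t_2'\ge t_2$;

(b) no position $t\le t_s-p$ of $x_s$ is live.

*Main loop.* If $(t_1,t_2)$ is a deadlock, accept. Otherwise choose $s$ such that position $t_s$ calls no $b>t_{\bar s}$. By (a), this position belongs to no deadlock.

Position $r=t_s-p+1$ can be live only through a code that agrees with $\kappa(x_s)$ on $r,\dots,t_s$. If there is none, $r$ is not live. Otherwise, by separation, there is exactly one such code $C_{s,k,b}$, and $b\le t_{\bar s}\le h_{\bar s}$. In this case $r$ can be live only if $\mathrm{last}(x_{\bar s},T_{s,k})=b$. The automaton advances head $\bar s$ as long as

$$\mathrm{last}(x_{\bar s}[1..h_{\bar s}],T_{s,k})=b.$$

Since $h_{\bar s}\ge b$, once this equality fails it fails for all longer prefixes, and so $r$ is not live.

Having established that $r$ is not live, the automaton increments $t_s$, reading a letter if needed to keep $t_s\le h_s$. Both invariants are preserved.

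A head moves beyond its cursor only while the letters between them follow a track. So a buffer always consists of $p$ letters, a factor of a track and at most one more letter. There are polynomially many such strings.

*Final phase.* The loop stops as soon as some $h_s$ equals $m$. Head $s$ then reads and stores the query, and head $\bar s$ reads the rest of $x_{\bar s}$. Meanwhile the automaton keeps both buffers and the last $p$ letters, updates the lists, and records the queried data bit if it passes. By (a) it sees every deadlock. The lists give $b$ and $f$, and by (b) it has the data bit whenever (2) needs it. Finally it checks that no non-blank letter remains.

The state has a constant number of components, each with $m^{O(1)}$ values. ∎

### 3.3 What a Residual Reveals

A *history* is a pair $(u_1,u_2)$ of strings over $\Gamma$, each of length at most $m$. Its residual is $u_1^{-1}L_\omega\tilde u_2^{-1}$.

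Fix a history and a pair $(s,k)$, and drop these two subscripts. Put $i=|u_s|$, $j=|u_{\bar s}|$ and $\beta=\mathrm{last}(u_{\bar s},T)$. For $j\le b\le m$ and $i\le f\le m$, let

$$\hat b=\begin{cases}\beta&\text{if }b=j,\\ b&\text{otherwise,}\end{cases}\qquad \hat f=\begin{cases}\mathrm{last}(\kappa(u_s),C_{\hat b})&\text{if }f=i,\\ f&\text{otherwise.}\end{cases}$$

The map $(b,f)\mapsto(\hat b,\hat f)$ is injective.

**Definition 4 (Views).** The *view* consists of the history and, for every $(s,k)$:

1. the suffix $T[j+1..m]$;
2. the suffix $C_\beta[i+1..m]$, and the whole codes $C_b$ for $b>j$;
3. the bits $R'_{b,f,t}=R_{\hat b,\hat f,t}\oplus[\hat f<t\le i]\,\delta(u_s[t])$, for $b\ge j$, $f\ge i$ and all $t$.

The *hidden part* of $(s,k)$ is the pair $(T[1..j],C_\beta[1..i])$.

**Lemma 2.** *For a fixed history and a uniformly random table, the hidden parts are uniform, mutually independent, and jointly independent of the view.*

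*Proof.* Condition on all the prefixes $T[1..j]$. This fixes each $\beta\le j$. The prefixes $C_\beta[1..i]$ and the strings in items 1 and 2 occupy disjoint, unconditioned entries of the table, so they are uniform and independent. Now condition on all tracks and codes. The bits in item 3 are distinct pads shifted by constants, so they are uniform and independent too. ∎

Suppose a history is built letter by letter. Appending a letter to $u_s$ is *clean* if the new position calls no number greater than the current length of $u_{\bar s}$.

**Lemma 3.** *The view, a side and a letter determine the view after that letter is appended, and whether the step is clean. If a history was built by clean steps, its view determines its residual.*

*Proof.* Fix $(s,k)$, and first append $e$ to $u_{\bar s}$. If $e=T[j+1]$, then $\beta$ is unchanged and the new $R'_{j+1,f,t}$ is the old $R'_{j,f,t}$. Otherwise $\beta$ becomes $j+1$, whose code was in the view, and $R'_{j+1,f,t}$ is unchanged.

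Now append $e$ to $u_s$. For each $b\ge j$, the view contains $C_{\hat b}[i+1]$. If this bit equals $\kappa(e)$, the new $R'_{b,i+1,t}$ is the old $R'_{b,i,t}\oplus[t=i+1]\delta(e)$. Otherwise $R'_{b,i+1,t}$ is unchanged.

In both cases all other entries are kept or dropped. Cleanness involves only the history and codes that item 2 gives in full.

For the last claim, consider a well-formed string $x_1z\tilde x_2$ in which each $x_s$ extends $u_s$. Suppose it has a deadlock $(t_1,t_2)$ with at least one position inside the history. Let $t_s$ be the one that was appended first. At that moment $|u_{\bar s}|<t_{\bar s}$, so that step was not clean. Hence both positions of a deadlock lie outside the history. The codes involved then have $b>j$, so the view suffices to detect deadlocks.

For the query $(s,k,t)$, let $b,f$ be as in (2). Item 1 gives $b'=\max(b,j)$, and item 2 then gives $f'=\max(f,i)$. The pair $(b',f')$ is mapped to $(b,f)$. Treating $t\le i$ and $t>i$ separately, the value is

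$$R'_{b',f',t}\oplus[t>f']\,\delta(x_s[t]).$$

Strings that are not well formed belong to every $L_\omega$. ∎

### 3.4 Few Forms Imply Large Grammars

The blank lets us follow an arbitrary grammar one letter at a time. Call a language *padded* if membership does not depend on blanks and none of its residuals is empty. All residuals of $L_\omega$ are padded.

**Lemma 4.** *Let $A$ generate a padded language $L$ and have form $F$. Then $F$ determines a side $\sigma(F)$ and, for each $e\in\Gamma$, the form $F\cdot e$ of a non-terminal of the same grammar. This non-terminal generates $e^{-1}L$ if $\sigma(F)=1$, and $Le^{-1}$ if $\sigma(F)=2$.*

*Proof.* Let $d$ exceed the size of the grammar, and let $w\in L$. The derivation of $\square^dw\square^d$ starts with a shape $(\square^a,\square^{a'})$. By strong unambiguity, $A$ has no other shape made only of blanks.

If $a>0$, put $\sigma(F)=1$. For $w\in e^{-1}L$, the derivation of $e\square^dw\square^d$ starts with a shape $(u,v)$, where $u$ is a prefix of $e\square^d$ and $v\in\square^*$. If $u$ were empty, this would be a second blank shape. So $u\in e\square^*$, and by strong unambiguity there is only one such shape. By (1) it leads to a non-terminal that generates $e^{-1}L$.

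If $a=0$, then $a'>0$. Put $\sigma(F)=2$ and argue symmetrically. ∎

Now let $\mathcal G$ be a class in which no language has more than $2^m$ forms. Suppose that it contains a grammar $G_\omega$ for $L_\omega$ whenever $\omega$ is separated.

**Definition 5 (Runs).** A *run* draws $\omega$ uniformly, and is killed if $\omega$ is not separated. Its *state* is a pair $(W,F)$ of a view and a form. Initially $W$ is the view of the empty history and $F$ is the form of the axiom of $G_\omega$.

In each of $m$ steps, the run draws $e\in\Gamma$, appends it to $u_{\sigma(F)}$ and replaces $F$ by $F\cdot e$. It is killed if the step is not clean. The letter is drawn in one of two ways.

- In the *free* run, $e$ is uniform.
- In the *$(s,k)$-guided* run, $e=T_{s,k}[j+1]$ if $\sigma(F)=\bar s$. If $\sigma(F)=s$, then $\kappa(e)=C_{s,k,\beta}[i+1]$ and $\delta(e)$ is uniform.

By Lemmas 3 and 4, all these runs are Markov chains on the states. Moreover, $F$ is always a form of the residual determined by $W$. So each view occurs with at most $2^m$ forms.

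The next lemma says that the class cannot tell a guided run from a free one. Its proof is a hybrid argument. Each step uses a principle familiar from one-way communication complexity (see [KNR99]): a short message says little about a random one of many independent variables.

**Lemma 5.** *Fix $s$. Let $\mu$ and $\mu_k$ be the sub-probability distributions of the final state in the free and the $(s,k)$-guided run. For large $m$,*

$$\frac1K\sum_k\|\mu_k-\mu\|_1\le\frac2m.$$

*Proof.* Let $Q$ and $Q_k$ be the transition matrices, which are substochastic. Let $\nu_\tau$ be the distribution of the free run after $\tau$ steps. Since

$$\mu_k-\mu=\sum_{\tau<m}\nu_\tau(Q_k-Q)Q_k^{m-\tau-1},$$

it suffices to prove that $\Delta_\tau=\sum_k\|\nu_\tau(Q_k-Q)\|_1$ is at most $2K/m^2$ for each $\tau$.

Let $e$ be the letter drawn at step $\tau+1$, and let $\rho_k$ be the ratio of its guided probability to its free probability. With $i,j,\beta$ taken after the step,

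$$\rho_k=\begin{cases}4\,\big[e=T_{s,k}[j]\big]&\text{if }e\text{ was appended to }u_{\bar s},\\ 2\,\big[\kappa(e)=C_{s,k,\beta}[i]\big]&\text{if }e\text{ was appended to }u_s.\end{cases}$$

The entry of $\nu_\tau(Q_k-Q)$ at a state is the expectation, in the free run, of $\rho_k-1$ times the indicator of reaching that state at step $\tau+1$.

Fix sequences $\mathbf e\in\Gamma^{\tau+1}$ of letters and $\boldsymbol\sigma\in\{1,2\}^{\tau+1}$ of sides. Together they fix a history. For a state $(W,F)$, let $E=E(\mathbf e,\boldsymbol\sigma,W,F)$ be the set of tables for which the run with letters $\mathbf e$ survives, uses the sides $\boldsymbol\sigma$ and reaches $(W,F)$. The letters of the free run are independent of the table, so

$$\Delta_\tau\le4^{-\tau-1}\sum_{\mathbf e,\boldsymbol\sigma,W,F}\ \sum_k\big|\mathbb E_\omega[(\rho_k-1)\mathbf 1_E]\big|.\tag{3}$$

The inner sum equals $\mathbb E_\omega[Z\mathbf 1_E]$, where $Z=\sum_k\pm(\rho_k-1)$ for suitable fixed signs.

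Let $E_W\supseteq E$ be the set of all tables for which the fixed history has view $W$. Each $\rho_k$ is a function of the hidden part of $(s,k)$. By Lemma 2, conditionally on $E_W$ the $\rho_k$ are independent, have mean 1 and lie in $[0,4]$. Hoeffding's inequality [Hoe63] gives

$$\Pr[Z>K/m^2\mid E_W]\le\exp\big(-K/(8m^4)\big)=\exp(-m^2/8).$$

As $Z\le3K$, it follows that

$$\mathbb E_\omega[Z\mathbf 1_E]\le\frac K{m^2}\Pr[E]+3K\exp(-m^2/8)\Pr[E_W].$$

We sum this bound over the non-empty sets $E$ in (3). For fixed $\mathbf e$, these sets are disjoint. There are at most $2^m$ sequences $\boldsymbol\sigma$. For each of them the sets $E_W$ are disjoint, and each $W$ occurs with at most $2^m$ forms. Therefore

$$\Delta_\tau\le\frac K{m^2}+3K\,4^m\exp(-m^2/8)\le\frac{2K}{m^2}.\qquad∎$$

**Lemma 6.** *For large $m$, some $G_\omega$ has at least $2^{m/2}/(3m)$ non-terminals.*

*Proof.* The free run can be simulated by drawing $x_1,x_2\in\Gamma^m$ in advance, independently of $\omega$, and revealing their letters on demand. The probability that any position of $x_1$ or $x_2$ calls anything is at most $2mK(m+1)2^{-p}=o(1)$. So the free run survives with probability $1-o(1)$.

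A surviving run ends with $|u_1|+|u_2|=m$. Hence, for some side $s$, the free run survives and ends with $|u_s|\ge m/2$ with probability at least $1/2-o(1)$. By Lemma 5, for some $k$ the $(s,k)$-guided run does so with probability at least $1/3$. Fix a table $\omega$, necessarily separated, for which the conditional probability is at least $1/3$.

The guided run is now determined by the data bits it draws, and a run ending with $|u_s|=i$ has probability $2^{-i}$. So for some $i\ge m/2$ there are at least $2^{m/2}/(3m)$ surviving runs with $|u_s|=i$. In these runs $\beta$ remains 0. They all end with

$$u_{\bar s}=T_{s,k}[1..m-i],\qquad\kappa(u_s)=C_{s,k,0}[1..i],$$

and their strings $\delta(u_s)$ are distinct.

Complete all these histories in the same way, so that $x_{\bar s}=T_{s,k}$ and $\kappa(x_s)=C_{s,k,0}$. By separation, the positions of $x_s$ call only 0, so there is no deadlock. For $t\le i$, the query $(s,k,t)$ has value $R_{s,k,0,0,t}\oplus\delta(u_s[t])$. The histories therefore have distinct residuals. By Lemma 4, each is generated by a non-terminal of $G_\omega$. ∎

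**Theorem 1.** *There is $\varepsilon>0$ such that the following holds for all large $n$. Let $\mathcal G$ be any class of strongly unambiguous linear grammars in which no language has more than $2^{n^\varepsilon}$ forms. Then some language over five letters has a strongly unambiguous grammar of size at most $n$, but no grammar in $\mathcal G$ with at most $2^{n^\varepsilon}$ non-terminals.*

*Proof.* Take $c$ from Lemma 1, $\varepsilon<1/c$ and $m=\lfloor n^{1/c}\rfloor$. For separated $\omega$, the language $L_\omega$ has a grammar of size at most $n$. If one of these languages has no grammar in $\mathcal G$, we are done. Otherwise Lemma 6 applies, because $n^\varepsilon\le m$, and $2^{m/2}/(3m)>2^{n^\varepsilon}$ for large $n$. ∎

### 3.5 Choosing Shapes from Positive Data

The definition of a good class lets `next` inspect the whole positive sample and the whole partial (*half-way*) grammar. A good class may therefore have many forms, and it needs a separate argument.

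Consider a derivation in $G$ from the axiom through distinct non-terminals $A_0,\dots,A_r$. Its *path grammar* $\bar G$ gives each of $A_0,\dots,A_{r-1}$ one rule per shape. The rule used in the derivation leads to the next $A_i$, and the others lead to fresh non-terminals. We name non-terminals by their positions, so $\bar G$ depends only on the sets of shapes met and on the shapes used. It is a half-way grammar with $A_r$ in its frontier; for $r=0$ it is the one with which the algorithm of [dlHO02b] starts.

We use only the following property of good classes, which is conditions 4 and 5 of [dlHO02b, Definition 11] applied to path grammars.

> There are a function `next` and an increasing polynomial $q$ such that, for each $G$ in the class and each path grammar $\bar G$ of $G$, there is a *characteristic set* $X\subseteq L(G)$ of at most $q(\|G\|)$ strings: whenever $X_+$ is finite and $X\subseteq X_+\subseteq L(G)$, the set $\texttt{next}(X_+,\bar G,A_r)$ is the set of shapes of $A_r$.

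**Theorem 2.** *For every good class $\mathcal G$ there is $\gamma>0$ such that, for all large $m$, some deterministic regular grammar of size $O(m^2)$, or the mirror image of one, has no equivalent of size at most $2^{\gamma m}$ in $\mathcal G$.*

*Proof.* Cut each $w\in\{0,1\}^{7m}$ into blocks $w_1,\dots,w_7$ of length $m$. For $z\in\{0,1\}^m$, let $D_z$ contain all such $w$ except those for which $w_4=z$, the block $w_3$ has $t\ge1$ ones, and $w_7[t]=1$. A *dfa* with $O(m^2)$ states accepts $D_z$. Let $D'_z$ be its mirror image.

Suppose that all these languages have grammars $G_z,G'_z\in\mathcal G$ of size at most $N=2^{\gamma m}$. Draw $z,z',w$ uniformly and independently, and parse $w$ in both $G_z$ and $G'_{z'}$. The languages are finite, so neither parse repeats a non-terminal. Consider three events.

1. *The string $w$ lies in $D_z\cap D'_{z'}$.* This fails with probability at most $2\cdot2^{-m}$.
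2. *Each rule used reads fewer than $m$ letters.* Given the first steps of a parse, the unread part of $w$ is uniform. So a given rule with at least $m$ letters applies next with probability at most $2^{-m}$. The event fails with probability $O(mN2^{-m})$.
3. *The characteristic sets along each parse lie in the other language too.* The sets along the first parse depend only on $z$ and $w$. Each of their strings is missing from $D'_{z'}$ for at most one $z'$. By symmetry, the event fails with probability $O(m\,q(N)2^{-m})$.

Choose $\gamma<1$ small enough that all three events hold with probability at least $2/3$ for large $m$.

When they hold, the two parses use the same shapes. Indeed, suppose they have the same path grammar after $r$ steps. The union of the two characteristic sets lies in both languages. Applying `next` to it shows that the two current non-terminals have the same shapes, so the next step is also the same.

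Stop when at least $m$ letters have been read at one end. By event 2, this happens before the terminal rule, and fewer than $2m$ letters have been read at each end. One of the two ends has reached $m$ letters with probability at least $1/3$. Assume it is the right end; otherwise argue symmetrically with $G'_{z'}$.

Then, for some $z$, at least a third of the strings $w$ are parsed in $G_z$ through some $uAv$ with $|u|<2m$ and $m\le|v|<2m$. The blocks $w_3$ and $w_4$ are still unread at this point. Hence $|u|$, $|v|$ and $L(A)=u^{-1}D_zv^{-1}$ determine $w_7$. At least $2^m/3$ values of $w_7$ occur, so $2m^2N\ge2^m/3$. This is false for large $m$. ∎

## 4 Examples

### 4.1 The Known Good Classes

In the normal forms of [dlHO02b], a non-terminal generating $L$ has the following shapes:

- for regular grammars, $(a,\lambda)$ whenever $a^{-1}L\ne\emptyset$;
- for even linear grammars, $(a,b)$ whenever $a^{-1}Lb^{-1}\ne\emptyset$;
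- for deterministic linear grammars, $(a,v)$ whenever $a^{-1}L\ne\emptyset$, with $v$ the longest common suffix of $a^{-1}L$.

Each of these classes has at most one form per language. Alternated linear grammars switch between the last choice and its mirror image, so they have at most two.

Theorem 1 shows that this line of generalisation cannot reach a polynomially universal class. It applies however the shapes are computed from $L$, and even if the parity is replaced by a label of $n^\varepsilon$ bits that merges must respect.

### 4.2 Two-Head Automata

The small grammars of Lemma 1 come from two-head automata, so Theorem 1 also applies to the model of [Nag25]. Take any rule that chooses the head to move, and updates a memory of $n^\varepsilon$ bits, from the current residual and memory (and, for the update, the letter read). This is a local choice. Hence, on some language accepted with at most $n$ states, the rule reaches more than $2^{n^\varepsilon}$ distinct residuals.

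### 4.3 An Identifiable Class That Is Not Good

Recall that a class is *identifiable from polynomial time and data* [dlH97] if some polynomial-time algorithm always returns a consistent grammar of the class, and returns a correct one whenever the sample includes a characteristic sample of polynomial size. Let $\mathcal R$ consist of the deterministic regular grammars and their mirror images.

**Corollary 1.** *The class $\mathcal R$ is identifiable from polynomial time and data, but no good class contains equivalents of polynomial size for all its grammars.*

*Proof.* The second claim is Theorem 2.

For the first, let the *rank* of a language $L$ be the rank over $\mathbb F_2$ of the matrix $([uv\in L])_{u,v}$. We use standard facts [BR11, Chapter 2]. The rank $r$ is invariant under mirror image, is at most the number of states of any *dfa* for $L$, and is computable from that *dfa* in polynomial time. Some submatrix of rank $r$ is indexed by sets $U,U'$ that contain $\lambda$ and have at most $r+1$ strings, each of length at most $r$.

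Suppose a language of rank at most $r$ agrees with $L$ on $U(\Sigma\cup\{\lambda\})U'$. In both matrices, the rows $U$ span all rows, and a combination of rows is determined by its entries in the columns $U'$. So each row $ua$, with $u\in U$, has a common expression in terms of the rows $U$ in the two matrices. By induction, so does every row. Reading column $\lambda$ shows that the two languages are equal.

The learner runs the algorithm of [OG92] on the sample and on its mirror image. This gives two consistent grammars of $\mathcal R$, and it returns one of least rank. As characteristic sample, take that of [OG92] in the direction of the target, together with the labelled set $U(\Sigma\cup\{\lambda\})U'$. One hypothesis is then correct and has rank $r$. The other is either correct or has larger rank. ∎

## 5 Conclusion

Strongly unambiguous linear grammars admit a universal canonical form, but none that is both local and of polynomial size. No good class is polynomially universal either. These results limit the ways of fixing rule shapes; as Corollary 1 illustrates, they do not exclude identification by other means. Some questions remain:

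- Our exponent $\varepsilon$ is small and we have not optimised it. Where does the cost of a single form lie between $2^{n^\varepsilon}$ and $2^{O(n\log n)}$?
- The proof of Theorem 1 uses a blank to neutralise long rules. Does the theorem hold for finite languages?
- Read-once branching programs also choose what to read next. Does choosing the next variable from the current subfunction alone force an exponential loss there too?
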